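# Heavy Tails in Spectral Embeddings: Tight Bounds for Dot Product Oracles and Hyperplane Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far from its cluster mean can a vertex of a $(k,\varphi,\epsilon)$-clusterable graph be embedded, and do the few vertices that go far cause any harm? We show that one number, $\delta=\epsilon/(\varphi\operatorname{artanh}\varphi)\approx\epsilon/\varphi^2$, answers both questions.

For fixed $k$, the query complexity of a spectral dot product oracle is $n^{1/2+2\delta\pm O(\delta^{3/2})}$. For every $k$, the worst per-cluster error of plain hyperplane partitioning is $\Theta(\min\{1,\delta k^\delta\})$. Thus this rule has error $O(\delta)$ whenever $\delta\log k=O(1)$, but it can lose 99% of a cluster once $k\ge(C/\delta)^{1/\delta}$.

The main technical ingredient is the exact threshold below which small-set expansion bounds the $2\to p$ norm of the bottom eigenspace. For clusterable graphs the critical exponent is $p=1/\delta-O(1)$.

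## 1 Introduction

Spectral clustering maps a vertex $x$ to the vector $f_x\in\mathbb R^k$ of its entries in the bottom $k$ Laplacian eigenvectors. In a graph with $k$ good clusters, most vertices of a cluster $C_i$ land near its mean $\mu_i$. To build their sublinear time oracles, Gluch, Kapralov, Lattanzi, Mousavifar and Sohler [GKL+21] also had to control the remaining vertices. They proved that the entries of a bottom eigenvector have a polynomial tail with exponent at least $\varphi^2/(20\epsilon)$.

Outliers shape that work in two ways. First, the tail contributes to the factor $n^{O(\epsilon/\varphi^2)}$ in the cost of its dot product oracle. Second, the authors abandon the natural hyperplane partitioning
$$\widetilde C_i=\{x:\langle f_x,\mu_i\rangle\ge0.9\|\mu_i\|^2\},\qquad \widehat C_i=\widetilde C_i\setminus\bigcup_{j<i}\widetilde C_j,$$
because it fails when one cluster is scattered in the directions of many other means [GKL+21, Section 3.2.1]. Their example is a list of points in $\mathbb R^k$, with no graph behind it. This leads to our question.

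> Which outliers occur in the spectral embeddings of actual graphs, and exactly what do they cost in queries and in clustering error?

**The model.** Graphs are $d$-regular, with loops and parallel edges allowed. A query returns the $i$-th neighbor of a given vertex. We write $M$ for the adjacency matrix divided by $d$, $L=I-M$, and $\partial(S,T)=\sum_{x\in S,y\in T}M_{xy}$.

**Definition 1 ([GKL+21]).** A $(k,\varphi,\epsilon)$-clustering is a partition $C_1,\dots,C_k$ of $V$ with $|C_i|/|C_j|=O(1)$ such that $\partial(C_i,V\setminus C_i)\le\epsilon|C_i|$, and $\partial(S,C_i\setminus S)\ge\varphi|S|$ for all $S\subseteq C_i$ with $|S|\le|C_i|/2$.

Put
$$\theta=\operatorname{artanh}\varphi,\qquad\delta=\frac{\epsilon}{\varphi\theta}.$$
For clusterable graphs we always assume that $\varphi\le1/4$ and that $\delta$ is below a small constant. Constants may depend on the bound on the size ratio.

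**Our results: dot products.**

**Theorem 1.** *Fix $k\ge2$, $\varphi$ and $\epsilon$. For an absolute constant $C$ and all large $n$:*

1. *Given a $(k,\varphi,\epsilon)$-clusterable graph and any vertices $x,y$, one can compute $\langle f_x,f_y\rangle\pm1/n$ with probability $1-n^{-100}$, using $n^{1/2+2\delta+C\delta^{3/2}}$ queries and no preprocessing.*
2. *If $k$ divides $n$, every algorithm that does this with probability $2/3$ makes at least $n^{1/2+2\delta-C\delta^{3/2}}$ queries, preprocessing included.*

**Our results: hyperplane partitioning.** Let $\mathrm{err}_i=|C_i\triangle\widehat C_i|/|C_i|$.

**Theorem 2.** *Let $k\ge2$ and $p=1/\delta-3$.*

1. *In every $(k,\varphi,\epsilon)$-clusterable graph, $\big(\frac1k\sum_i\mathrm{err}_i^p\big)^{1/p}=O(\delta)$ and $\max_i\mathrm{err}_i=O(\min\{1,\delta k^\delta\})$.*
2. *If $\varphi\le1/100$, there is such a graph with equal cluster sizes in which $|C_k\setminus\widehat C_k|\ge\min\{0.99,\Omega(\delta k^\delta)\}\,|C_k|$.*

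*Both statements also hold for the fraction of a cluster whose nearest mean is not its own.*

In the regime $\epsilon\log k\ll\varphi^3$ of [GKL+21], their hard instance is therefore not the embedding of any graph. There the rule they set aside has error $O(\epsilon/\varphi^2)$, without the factor $\log k$ in their guarantee. Instances of the kind they describe do exist, but only from $k=(\Theta(1)/\delta)^{1/\delta}$ on.

**Our results: the critical exponent.** For $p>1$ and $s=1/p$ define
$$\Lambda_p(z)=1-\tfrac12\left[(1+z)^{1-s}(1-z)^s+(1+z)^s(1-z)^{1-s}\right].$$
Call a graph an $(m,\varphi)$-expander if $\partial(S,V\setminus S)\ge\varphi|S|$ whenever $|S|\le m$.

**Theorem 3.** *Let $\varphi\in(0,1)$, $\lambda>0$ and $p>2$.*

1. *If $\lambda<\Lambda_p(\varphi)$, then in every $(m,\varphi)$-expander, every $u$ in the span of the eigenvectors of $L$ with eigenvalue at most $\lambda$ satisfies $\|u\|_p\le C(p,\varphi,\lambda)\,m^{1/p-1/2}\|u\|_2$.*
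2. *If $\lambda>\Lambda_p(\varphi)$, no such constant exists. For $\lambda=2\epsilon$, with $\varphi,\epsilon$ in our standing range, this remains true among $(2,\varphi,\epsilon)$-clusterable graphs.*

Our upper bounds hold for every degree. Our lower bounds use multigraphs of large degree, and we do not claim them for a fixed degree.

**Comparison to work on sublinear oracles.** For fixed $k$, the oracle of [GKL+21] makes about $n^{1/2+1460\epsilon/\varphi^2}$ queries. Kapralov, Kochetkova and Wrzos-Kaminska [KKW26] use $(n/k)^{1/2}n^{O(\epsilon\log(1/\epsilon)/\varphi^2)}$ queries for almost all pairs, which is the better result when $k$ grows quickly. Shen et al. [SZPH26] reduce the memory. The best lower bound we know is $n^{1/2+\Omega(\epsilon)}$, for testing with $\varphi=\Omega(1)$ [CKK+18]. It does not give the dependence on $\varphi$. Theorem 1 determines that dependence and the leading constant.

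**Comparison to work on rounding.** The per-cluster guarantees we know for center-based rounding need a gap that grows polynomially with $k$ [AS12, PSZ15]. With a constant gap, [MS22] bounds the total error. Sinop [Sin16] obtains error $O(\sqrt\epsilon)$ per cluster for all $k$ with a more elaborate rounding. So the failure in Theorem 2 belongs to the simple rules.

**Other related work.** Barak et al. [BBH+12] showed that expansion sufficiently close to 1 bounds the $2\to p$ norm for even $p$. Theorem 3 finds the exact expansion needed. Its proof follows the $\ell_p$ energy method of Stroock and Varopoulos [Var85]. The value $\Lambda_2(\varphi)=1-\sqrt{1-\varphi^2}$ is the sharp form of Cheeger's inequality [Moh88]. Collision counting on graphs goes back to [GR11], and our extrapolation step is an inequality of Turán type [Tur84]. Our extremal graphs imitate the cusps of hyperbolic surfaces.

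## 2 Preliminaries

Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $L$, with orthonormal eigenvectors $u_j$. Let $\mathcal U$ be the span of the first $k$, and let $P$ be the projection onto $\mathcal U$. With $D=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ we have $\sum_yM_{xy}(f_x-f_y)=Df_x$. Since $\operatorname{artanh}z\le1.1z$ on $[0,1/2]$, we have $\delta\le\epsilon/\varphi^2\le1.1\delta$.

**Lemma 1.** *In a $(k,\varphi,\epsilon)$-clusterable graph:*

(a) *$\lambda_k\le2\epsilon$, $\lambda_{k+1}\ge\varphi^2/2$, and the graph is a $(\min_i|C_i|/2,\varphi)$-expander.*

(b) *Every vector-valued $h$ with mean $\bar h$ on $C_i$ satisfies $\sum_{x\in C_i}\|h_x-\bar h\|^2\le\varphi^{-2}\sum_{x,y\in C_i}M_{xy}\|h_x-h_y\|^2$.*

(c) *For every unit vector $\alpha$, $\sum_i\sum_{x\in C_i}\langle f_x-\mu_i,\alpha\rangle^2\le5\delta$.*

(d) *The vector $g_i=P\mathbf 1_{C_i}$ has entries $g_i(x)=|C_i|\langle f_x,\mu_i\rangle$, and $\|g_i-\mathbf 1_{C_i}\|_2^2\le3\delta|C_i|$. Hence $1-3\delta\le|C_i|\|\mu_i\|^2\le1$, and $\langle\mu_i,\mu_j\rangle^2\le3\delta/(|C_i||C_j|)$ for $i\ne j$.*

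*Proof.* Parts (a) and (c) are Lemma 3, Proposition 2 and Lemma 6 of [GKL+21]. Part (b) is Cheeger's inequality. Part (d) follows from $\lambda_{k+1}\|(I-P)\mathbf 1_{C_i}\|_2^2\le\epsilon|C_i|$. ∎

The function $\Lambda_p$ is even and convex, hence increasing on $[0,1]$. It is unchanged by $s\mapsto1-s$. Moreover
$$\Lambda_p(\varphi)=1-\frac{\cosh((1-2s)\theta)}{\cosh\theta}=\frac{2\sinh(s\theta)\sinh((1-s)\theta)}{\cosh\theta}.$$
This is concave in $s$ and increasing for $s\le1/2$. Using also $\sinh((1-s)\theta)\ge\sinh\theta-s\theta\cosh\theta$, we get for $\varphi\le1/2$
$$2s\varphi\theta(1-1.1s)\le\Lambda_p(\varphi)\le2s\varphi\theta.\tag{1}$$
For $p=1/\delta-3$ we have $\delta=s/(1+3s)$, and so
$$\Lambda_p(\varphi)-2\epsilon\ge2s^2\varphi\theta,\qquad\varphi\Lambda_p'(\varphi)\le\Lambda_p(2\varphi)\le9s\varphi\theta.\tag{2}$$
Thus the critical exponent for clusterable graphs lies between $1/\delta-3$ and $1/\delta$.

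## 3 Technical overview

**Cusps.** Attach to a cluster a sequence of layers that shrink by a factor $r=e^{2\theta}$, the slowest rate that conductance $\varphi$ permits. An eigenvector with eigenvalue $2\epsilon$ grows by a factor of about $1+2\epsilon/\varphi$ per layer. On a tip holding a $v$ fraction of the cluster, it is amplified by $v^{-\delta}$. Theorem 3 says that no graph does essentially worse.

**Dot products.** At a tip consisting of one vertex, $n\|f_x\|^2\approx n^{2\delta}$. An oracle must then measure the outer conductance to relative accuracy $n^{-2\delta}$. This takes $n^{4\delta}$ informative collisions, while $Q$ queries produce only about $Q^2/n$.

To match this bound, we stop walks as soon as they mix in $\ell_1$, at a cost of $n^\delta$ in signal on each side. At that time, collision counts can be dominated by rare walks that have not spread. We avoid these by letting the walks from $y$ share a few long prefixes.

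**Rounding.** A cluster can be attached to the tips of $k$ cusps, each tip of relative size $1/k$. It then receives a flux $\epsilon k^\delta$, which it may dissipate as slowly as $\varphi^2$. This displaces a $\delta k^\delta$ fraction of its vertices. A truncated energy estimate gives the matching upper bound.

## 4 Moments of the spectral embedding

In this section we prove Theorem 3 and a dimension-free moment bound for $\|f_x\|$. We also introduce the graphs used in all our lower bounds.

### 4.1 An $\ell_p$ Cheeger inequality

**Lemma 2.** *Let $h:V\to[0,\infty)$ and $p>1$. Then*
$$\langle Lh,h^{p-1}\rangle\ge\Lambda_p(\varphi)\|h\|_p^p-\varphi\Lambda_p'(\varphi)\,b$$
*in each of the following cases.*

(a) *The graph is an $(m,\varphi)$-expander, $|\{h>\tau\}|\le m$, and $b=\sum_x\min\{h_x,\tau\}^p$.*

(b) *The graph is clusterable, $h>\tau_i$ on at most half of each $C_i$, and $b=\sum_i|C_i|\tau_i^p$.*

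*Proof.* Put $a=h^p$, and define $z$ by $z\|h\|_p^p=\frac12\sum_{x,y}M_{xy}|a_x-a_y|$. Integrating the expansion of the level sets of $a$ above $\tau^p$, or above $\tau_i^p$ inside each cluster, gives $z\|h\|_p^p\ge\varphi(\|h\|_p^p-b)$. By the definition of $\Lambda_p$ and Jensen's inequality,
$$\langle Lh,h^{p-1}\rangle=\sum_{x,y}M_{xy}\frac{a_x+a_y}2\,\Lambda_p\!\left(\frac{|a_x-a_y|}{a_x+a_y}\right)\ge\Lambda_p(z)\|h\|_p^p.$$
Now bound $\Lambda_p(z)$ from below by the tangent line at $\varphi$. ∎

*Proof of Theorem 3(1).* Fix $\lambda'\in(\lambda,\Lambda_p(\varphi))$. Define
$$\Phi_x=\big(((L/\lambda')^ju)(x)\big)_{j\ge0}\in\ell_2,\qquad h_x=\|\Phi_x\|.$$
Then $h\ge|u|$ and $\|h\|_2^2\le\|u\|_2^2/(1-(\lambda/\lambda')^2)$. Applying $L/\lambda'$ shifts the coordinates of $\Phi$, so $\|(L\Phi)_x\|\le\lambda'h_x$. Hence $(Mh)_x\ge\|(M\Phi)_x\|\ge(1-\lambda')h_x$, that is, $Lh\le\lambda'h$.

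Apply Lemma 2(a) with $\tau=\|h\|_2/\sqrt m$. Since $b\le\tau^{p-2}\|h\|_2^2$, we get
$$(\Lambda_p(\varphi)-\lambda')\|h\|_p^p\le\varphi\Lambda_p'(\varphi)\,m^{1-p/2}\|h\|_2^p.\qquad∎$$

Since $\|f_x\|$ is the maximum of $u(x)$ over unit $u\in\mathcal U$, a clusterable graph satisfies
$$\|f_x\|\le C(p,\varphi,\epsilon)\,(n/k)^{1/p-1/2}\quad\text{for }2<p\le1/\delta-3.\tag{3}$$

**Lemma 3.** *For $p=1/\delta-3$, a clusterable graph satisfies $\sum_x\|f_x\|^p\le O(1)^p\sum_i|C_i|^{1-p/2}$.*

*Proof.* Let $S^p$ denote the left side. Let $g\in\mathbb R^k$ be a standard Gaussian vector, $u(x)=\langle g,f_x\rangle$, and $c_p=\mathbb E|g_1|^p$. Pointwise, $(L|u|)(x)\le|(Lu)(x)|=|\langle g,Df_x\rangle|$. Hölder's inequality therefore gives
$$\mathbb E\langle L|u|,|u|^{p-1}\rangle\le2\epsilon c_pS^p.$$

Let $\Sigma_i=|C_i|^{-1}\sum_{x\in C_i}f_xf_x^T\preceq I/|C_i|$ and $\tau_i^2=2g^T\Sigma_ig$. By Markov's inequality, Lemma 2(b) applies to $h=|u|$. Taking expectations and using (2),
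$$c_pS^p\le5p\sum_i|C_i|\,\mathbb E\tau_i^p.$$

Gaussian concentration gives $(\mathbb E\tau_i^p)^{1/p}\le\sqrt{2\operatorname{tr}\Sigma_i}+O(\sqrt{p/|C_i|})$. Jensen's inequality gives $\sum_i|C_i|(\operatorname{tr}\Sigma_i)^{p/2}\le S^p$. Therefore
$$c_p^{1/p}S\le O(S)+O(\sqrt p)\Big(\sum_i|C_i|^{1-p/2}\Big)^{1/p}.$$
Since $c_p^{1/p}=\Omega(\sqrt p)$ and $p$ is large, the term $O(S)$ can be absorbed on the left. ∎

### 4.2 Cusps

In constructions we take $\varphi$ and $\epsilon$ rational. This loses nothing, because we may raise $\varphi$ and lower $\epsilon$ by arbitrarily little.

A *template* consists of classes $a$ with rational masses $\pi_a>0$, and symmetric rational weights $w_{ab}\ge0$ with $\sum_bw_{ab}=\pi_a$. Any weight we leave unspecified is placed on loops. Every cluster has mass 1.

To obtain a graph, give class $a$ exactly $m\pi_a$ vertices, and set $M_{xy}=w_{ab}/(m\pi_a\pi_b)$ for $x\in a$, $y\in b$. A multiple of $M$ is the adjacency matrix of a regular multigraph. Its eigenvectors with eigenvalue less than 1 are constant on classes, and we measure them by $\|u\|_\pi^2=\sum_a\pi_au_a^2$.

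If a set $S$ contains a $\rho_a$ fraction of class $a$, then for every union of classes $C$,
$$\frac{\partial(S\cap C,C\setminus S)}m=\frac12\sum_{a,b\subseteq C}w_{ab}\Delta(a,b),\qquad\Delta(a,b)=\rho_a(1-\rho_b)+\rho_b(1-\rho_a).\tag{4}$$
Here $\Delta(a,b)$ is the probability that $S$ separates independent random vertices of $a$ and $b$. It obeys the triangle inequality and is at least $|\rho_a-\rho_b|$.

**Definition 2.** Let $r=\frac{1+\varphi}{1-\varphi}=e^{2\theta}$. Let $0<v_0<\dots<v_{\ell-1}\le1/10$, with consecutive ratios at least $r$, and put $v_{-1}=0$, $v_\ell=1$. The *cusp* with these parameters has classes $0,\dots,\ell$, with $\pi_t=v_t-v_{t-1}$ and $w_{t,t+1}=\varphi v_t$. Class $0$ is its *tip* and class $\ell$ is its *core*.

The ratio condition ensures $w_{t-1,t}+w_{t,t+1}\le\pi_t$.

**Lemma 4.** *If $\varphi\le1/3$ and the core has weight at most $1/20$ to other clusters, the cusp has inner conductance at least $\varphi$.*

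*Proof.* For a subset $S$ of the cusp, consecutive classes contribute to (4) at least
$$\varphi\sum_{t<\ell}v_t|\rho_t-\rho_{t+1}|\ge\varphi\sum_a\pi_a(\rho_a-\rho_\ell)=\varphi(\pi(S)-\rho_\ell).\tag{5}$$
If $\pi(S)\le1/2$, then $\rho_\ell\le5/9$. The loop at the core has weight at least $0.8$, so it contributes at least $\rho_\ell/3$. ∎

**Lemma 5.** *Suppose a $(k,\varphi,\epsilon)$-clustering of a template contains two copies $C,C'$ of a cusp. Suppose the only weights leaving $C$ are a weight $w\ge(1-\sqrt\delta)\epsilon$ between the cores and a total weight of at most $\epsilon v_0$ at the tip.*

*Let $u$ be an eigenvector with eigenvalue $\nu\le2\epsilon$ and $\|u\|_\pi^2=2$. Assume that $u$ takes opposite values on $C$ and $C'$, has mean zero on every other cluster, and is nonnegative on $C$ and on the neighbors of its tip. Then $u$ has mean at least $0.9$ on $C$, and*
$$u_0\ge0.9\,(r^\ell)^{\delta-O(\delta^{3/2})}.$$

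*Proof.* By Lemma 1(c), the mean on $C$ is $1-O(\delta)$ and $u_\ell\ge1-O(\sqrt\delta)$. The energy between the cores gives $2\nu\ge4wu_\ell^2$, so $\nu\ge2\epsilon(1-O(\sqrt\delta))\ge\epsilon$. Summing the eigenvalue equation over classes $0,\dots,t$ gives
$$\varphi v_t(u_t-u_{t+1})\ge\nu\sum_{a\le t}\pi_au_a-\epsilon v_0u_0\ge\nu\sum_{1\le a\le t}\pi_au_a.$$
Thus $u_t$ is nonincreasing, and the last expression is at least $\nu(1-r^{-t})v_tu_t$. Since $\sum_tr^{-t}\le1/\varphi$, we obtain $u_0\ge u_\ell\exp\big(\frac\nu\varphi(\ell-\frac1\varphi)\big)$. Finally, $2\epsilon/\varphi=\delta\ln r$ and $\nu/\varphi^2=O(\delta)$. ∎

*Proof of Theorem 3(2).* Choose a rational $\nu$ with $\Lambda_p(\varphi)<\nu<\min\{\lambda,\Lambda_2(\varphi)\}$. Then $\nu=\Lambda_{1/s}(\varphi)$ for some $s\in(1/p,1/2)$. Take two cusps with $v_t=vr^{t-\ell+1}$, for a small fixed $v$.

Away from the core, the eigenvalue equation reads
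$$u_1=(1-\nu/\varphi)u_0,\qquad(1-\nu)u_t=\tfrac{1+\varphi}2u_{t+1}+\tfrac{1-\varphi}2u_{t-1}.$$
Its characteristic roots are $a=r^{-s}$ and $b=r^{s-1}<a$, and $\nu/\varphi=(1-a)(1-b)/(1-ab)<1-a$. So the solution with $u_0=1$ is $u_t=\alpha a^t-(\alpha-1)b^t$ for some $\alpha>1$. It is rational, and $a^t\le u_t\le\alpha a^t$.

Join the cores with weight
$$w=\frac{\nu}{2u_\ell}\sum_t\pi_tu_t=\frac\nu2(1+O(v)).$$
Then $(u,-u)$ is an eigenvector with eigenvalue $\nu$. As $\ell\to\infty$, the sum $\sum_t\pi_t(u_t/u_\ell)^2$ stays bounded because $2s<1$. In contrast, $\pi_0(u_0/u_\ell)^p\to\infty$ because $sp>1$.

It remains to check expansion. Let $S$ have mass at most $v\le(1-\varphi)/4$, with densities $\rho,\rho'\le2v$ in the cores. Edges within the union of the cores contribute at least $(1-2v)^2(\rho+\rho')\ge\varphi(\rho+\rho')$ to (4). Together with (5), this shows that the graph is a $(vm,\varphi)$-expander. If $\lambda=2\epsilon$, then $w\le\epsilon$ for small $v$, and Lemma 4 shows that the graph is clusterable. ∎

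## 5 The query complexity of dot product oracles

In this section we prove Theorem 1. Multiplicative constants may depend on $k,\varphi,\epsilon$, while constants in exponents are absolute.

### 5.1 The algorithm

A walk of *duration* $t$ takes a Poisson number of steps with mean $t$. Its transition matrix is $H_t=e^{-tL}$. Put
$$\sigma=4\sqrt\delta,\qquad t_1=\frac{\sigma\ln n}{\Lambda_{1/\sigma}(\varphi)},\qquad t_0=(1+5\sigma)t_1,\qquad T=n^{-1+\delta^{3/2}},\qquad\zeta=n^{-14\delta}.$$
By (1), both $t_1$ and $t_0$ lie between $\frac{\ln n}{2\varphi\theta}$ and $(1+O(\sqrt\delta))\frac{\ln n}{2\varphi\theta}$. Our target is $F(0)$, where
$$F(\tau)=\sum_{j\le k}e^{-\lambda_j\tau}u_j(x)u_j(y).$$

**Algorithm 1: BranchingCollisions$(x,y,t,R)$.**

1. Set $R'=\lceil\sqrt{n/R}\rceil$ and $Q=RR'$.
2. Run $Q$ walks of duration $t/2$ from $x$.
3. Run $R$ walks of duration $t$ from $y$, ending at $z_1,\dots,z_R$.
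4. Run $R'$ walks of duration $t/2$ from each $z_i$.
5. Return $Q^{-2}$ times the number of pairs of walks, one from step 2 and one from step 4, with the same endpoint.

**Algorithm 2: DotProduct$(x,y)$.**

1. Set $R=\lceil n^{4\delta+C_0\delta^{3/2}}\rceil$ for a large absolute constant $C_0$, and set $\eta=T\log n/\sqrt R$.
2. For $0\le i<2k$, let $A_i$ be the median of $O(\log n)$ runs of Algorithm 1 with $t=t_0+i/2$.
3. Find $\widetilde F(\tau)=\sum_{j\le k}c_je^{-\nu_j\tau}$, with all $\nu_j\in[0,2\epsilon]$, such that $|\widetilde F(2t_0+i)-A_i|\le\eta$ for every $i$.
4. Return $\widetilde F(0)$.

### 5.2 Mixing in $\ell_1$

**Lemma 6.** *Let $t\ge t_0$, $x\in V$ and $h=H_t\mathbf 1_x$.*

(a) *The entries of $H_{t/2}\mathbf 1_x$ that exceed $n^{-1/2-\sigma}$ sum to $O(\zeta)$.*

(b) *$\|h-Ph\|_1=O(\zeta)$.*

(c) *$\|Ph\|_\infty=O(n^{-1+2\delta})$ and $\|(h-T)_+\|_1=O(\zeta)$.*

*Proof.* Let $q=1/(1-\sigma)$, so that $\Lambda_q=\Lambda_{1/\sigma}$. Lemma 2(a), with threshold $2/\min_i|C_i|$, gives
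$$\tfrac{d}{d\tau}\|H_\tau\mathbf 1_x\|_q^q\le-q\Lambda_q(\varphi)\|H_\tau\mathbf 1_x\|_q^q+O(n^{1-q}).$$
So for $0<\alpha\le1$ and $\tau\ge\alpha t_1$ we have $\|H_\tau\mathbf 1_x\|_q^q=O(n^{-\alpha(q-1)})$. The entries above $n^{-\alpha+\sigma}$ then sum to $O(n^{-\sigma(q-1)})=O(n^{-16\delta})$. Taking $\alpha=1/2+2\sigma$ proves (a).

Taking $\alpha=1$, write $H_{t_1}\mathbf 1_x=h'+h''$ with $\|h'\|_2^2\le n^{-1+\sigma}$ and $\|h''\|_1=O(n^{-16\delta})$. Apply $(I-P)H_{t-t_1}$ to both parts. Since $(t-t_1)\lambda_{k+1}\ge\sigma\ln n$, the image of $h'$ has $\ell_1$ norm at most $n^{-\sigma/2}\le\zeta$. By (3) with $p=1/(2\delta)$, we have $\|P\mathbf 1_z\|_1\le\sqrt n\|f_z\|=O(n^{2\delta})$ for every $z$. So the image of $h''$ has $\ell_1$ norm $O(\zeta)$, which proves (b).

For unit $u\in\mathcal U$, Theorem 3 gives $\langle h,u\rangle\le\|h\|_q\|u\|_{1/\sigma}=O(n^{-1/2})$. Thus $\|Ph\|_2=O(n^{-1/2})$. Theorem 3 with $p=1/(2\delta)$ now gives $\|Ph\|_p=O(n^{-1+2\delta})$. Hence
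$$\|(Ph-T)_+\|_1\le\|Ph\|_p^p/T^{p-1}=O(n^{-\sqrt\delta/3}),$$
and (c) follows using (b). ∎

### 5.3 Proof of the upper bound

**Lemma 7.** *If $t\ge t_0$ and $R\le n^{5\delta}$, Algorithm 1 returns $F(2t)\pm T\log n/\sqrt R$ with probability $1-o(1)$.*

*Proof.* Write $h_x=H_t\mathbf 1_x$ and $h_y=H_t\mathbf 1_y$. Let $Z$ be the set where both are at most $2T$, and let $\chi=h_y\mathbf 1_Z$. By Lemma 6(c),
$$\|h_y-\chi\|_1\le2\|(h_y-T)_+\|_1+2\|(h_x-T)_+\|_1=O(\zeta).$$

Let $X_1$ be the output if walks from points $z_i\notin Z$ are ignored. It equals the true output with probability $1-O(R\zeta)$. By Lemma 6(b,c),
$$\mathbb EX_1=\langle\chi,h_x\rangle=\langle h_y,Ph_x\rangle+O(n^{-1-12\delta})=F(2t)+O(n^{-1-12\delta}).$$

Let $\widetilde H$ be $H_{t/2}$ with its entries above $n^{-1/2-\sigma}$ set to zero. It is symmetric, has entries at most $1/Q$, and has column sums $1-O(\zeta)$. Let $X_2\le X_1$ also ignore every walk of duration $t/2$ whose start and end index a zero of $\widetilde H$. Then
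$$\mathbb E(X_1-X_2)\le2T\|(H_t-\widetilde H^2)\mathbf 1_x\|_1=O(T\zeta).$$
By the inequalities of Markov and Chebyshev, it now suffices to show $\operatorname{Var}X_2=O(T^2/R)$.

Write $X_2=\frac1R\sum_i\langle a,b_i\rangle$. Here $a$ and $b_i$ count the endpoints of the retained walks from $x$ and from $z_i$, divided by $Q$ and by $R'$ respectively. These vectors are independent, and $\mathbb Eb_i=\widetilde H\chi\le2T$. So $\operatorname{Var}(\mathbb E[X_2\mid a])\le4T^2/Q$. With $a^2$ taken entrywise,
$$\mathbb E\big[\langle a,b_1\rangle^2\mid a\big]\le\sum_z\chi(z)\Big[(\widetilde Ha)(z)^2+\frac{(\widetilde Ha^2)(z)}{R'}\Big].$$
For $z\in Z$ we have $\mathbb E(\widetilde Ha)(z)^2\le h_x(z)^2+h_x(z)/Q^2=O(T^2)$. The second terms have total expectation at most $2T\,\mathbb E\|a\|_2^2/R'\le4T/(QR')\le4T^2$. Thus $\mathbb E\operatorname{Var}(X_2\mid a)=O(T^2/R)$. ∎

*Proof of Theorem 1(1).* With the required probability, $|A_i-F(2t_0+i)|\le\eta$ for all $i$. Then step 3 has a solution, namely $F$.

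For any solution, $F-\widetilde F$ has the form $E(\tau)=\sum_jc_j'z_j^\tau$, with at most $2k$ distinct nodes $z_j\in[e^{-2\epsilon},1]$. Put $N=2t_0$, so that $|E(N+i)|\le2\eta$ for $0\le i<2k$. Let $\sum_{i<2k}\alpha_iz^i$ be the polynomial of least degree that interpolates $z^{-N}$ at the nodes. By Newton's formula and the mean value theorem for divided differences, $|\alpha_i|=O(N^{2k}e^{2\epsilon N})$. Hence
$$|E(0)|=\Big|\sum_i\alpha_iE(N+i)\Big|\le n^{2\delta+O(\delta^{3/2})}\eta\le1/n$$
if $C_0$ is large enough. The walks use $O(\sqrt{nR}\log^2n)$ queries with overwhelming probability. ∎

### 5.4 Proof of the lower bound

Let $m=n/k$. The graph $G_w$ has two identical cusps with $mv_0=1$, $mv_{t+1}=\lceil rmv_t\rceil$ and $\ell$ maximal, so that $r^\ell=\Theta(m)$. Their cores are joined with weight $w\in[\epsilon/2,\epsilon]$. The other clusters are isolated single classes. They are known to the algorithm, and we ignore them. Let $x$ be a tip.

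Consider the lowest eigenvector that is odd under exchanging the cusps. It has eigenvalue at most $2w$, and by Perron–Frobenius it is positive on one cusp. For $w=\epsilon$, Lemma 5 gives $m\|f_x\|^2\ge m^{2\delta-O(\delta^{3/2})}$. For $w=\epsilon/2$, (3) gives $m\|f_x\|^2=O(m^{1.5\delta})$.

Divide $[\epsilon/2,\epsilon]$ into $J=m^{2\delta-O(\delta^{3/2})}$ equal steps. Some step $w<w'$ changes $\|f_x\|^2$ by more than $2/n$, and $w'/w\le1+1/J$. An oracle must distinguish these two graphs, so the next lemma proves Theorem 1(2).

**Lemma 8.** *Permute the vertex names and adjacency lists at random, and scale the edge multiplicities so that both graphs have the same degree $d\ge n^3$. Distinguishing $G_w$ from $G_{w'}$, given the name of $x$, takes $\Omega(J\sqrt{m/\log m})$ queries.*

*Proof.* **The game.** Assume there are $o(m)$ queries. Up to $o(1)$ in total variation, the answers to distinct queries are independent steps of the walk. So we may view the algorithm as growing a rooted forest whose nodes have hidden positions in the graph.

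The first root is at $x$. A neighbor query adds a child, one step from its parent. Using an unseen name adds uniformly placed roots until a new position appears. The algorithm learns only which nodes have equal positions. The number of nodes is at most a constant times the number of queries with high probability, so it suffices to treat games with $Q$ nodes. We fix the algorithm's coins.

Write the position of node $i$ as $(\beta_i,s_i)$, where $s_i=\pm1$ is the choice of cusp and $\beta_i$ is the vertex within it. We help the algorithm by *opening* nodes, which reveals their positions. After each new node we apply the following rules.

1. Every root is opened.
2. Every forest neighbor of an open node that lies outside the cores is opened, repeatedly.
3. If the new node $i$ and an older node $j$ have $\beta_i=\beta_j$ and are not both open, we announce an *alarm* for the oldest such $j$. For each of $i,j$ in turn, we open its lowest ancestor that has an open descendant, and then the node itself. We then apply rule 2.

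Here a node counts as its own ancestor and descendant.

After each round, no closed node shares its $\beta$ with another node. So the revealed data determine the algorithm's view. The open set also stays closed under lowest common ancestors. Hence every component of closed nodes has one open parent and at most one open child. Once rule 2 has been applied, both lie in cores.

**Alarms are rare.** Fix a list of $N$ pairs of node indices. Consider a modified game that raises alarms exactly at these pairs. It stops if a listed pair is already fully open or turns out to have different $\beta$'s. If the first $N$ true alarms form this list, then the two games agree until the last of them, and all $N$ pairs pass this test.

In the modified game, the history reveals only the positions of open nodes. So the closed nodes follow the tree-indexed Markov chain conditioned on those positions.

By stationarity, a walk from a core is in class $a$ at any given time with probability at most $\pi_a/0.9$. Ignoring the side, the same bound puts it in some core with probability at least $8/9$. So at every positive time it is in a specified core with probability at least $\epsilon/3$. A closed node therefore has class $a$ with conditional probability $O(\pi_a)$.

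Given all the classes, its position is uniform in its class and independent of the other positions. So each listed pair passes with conditional probability at most
$$\sum_a\frac{O(\pi_a)}{m\pi_a}=O\Big(\frac{\log m}m\Big).$$
There are at most $Q^{2N}/N!$ lists. The probability of at least $N$ true alarms is thus at most $O(Q^2\log m/m)^N/N!$, and their expected number is $O(1+Q^2\log m/m)$.

**Each alarm reveals little.** Sample all positions in advance on an infinite forest. The law of the $\beta$'s does not depend on $w$, so we condition on them. The side $s$ then flips independently on each core-to-core edge, with a probability $\gamma<1/2$ proportional to $w$. It never flips elsewhere.

The transcript is now determined by the sides of the opened nodes. Those opened by rule 1 have the same law in both graphs. Those opened by rule 2 are determined by earlier ones. An alarm opens at most four other nodes.

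Let $p_a(\pm)=\frac12(1\pm(1-2\gamma)^a)$ be the law of the relative side along a path with $a$ core-to-core edges. Each of the four nodes, when opened, either lies on the path between the two open neighbors of its component, or lies in a component with only one open neighbor. So the conditional probabilities of its side have the form $p_ap_b/p_{a+b}$ or $p_a$. For $a\ge1$,
$$p_a(+)\ge p_a(-)\ge a\gamma(1-2\gamma)^{a-1}=\gamma\,|\partial_\gamma p_a|,$$
and $p_0$ does not depend on $\gamma$. Passing from $w$ to $w'$ therefore changes these probabilities by a factor in $[e^{-3/J},e^{3/J}]$, which contributes $O(J^{-2})$ to the Kullback–Leibler divergence.

By the chain rule, the two transcripts have divergence $O(J^{-2}(1+Q^2\log m/m))$. By Pinsker's inequality this must be $\Omega(1)$. ∎

## 6 Hyperplane partitioning and its analysis

In this section we prove Theorem 2. Constants no longer depend on $k,\varphi,\epsilon$.

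### 6.1 Every cluster is concentrated

**Lemma 9.** *Let $p=1/\delta-3$ and*
$$e_i=\frac1{|C_i|}\sum_{x\in C_i}\min\{1,|C_i|\|f_x-\mu_i\|^2\}.$$
*Then $\sum_ie_i^p\le k\cdot O(\delta)^p$.*

*Proof.* Define
$$Y_i=\sum_{x\in C_i}\Big(2\epsilon\|f_x\|^p+\sum_yM_{xy}\|f_x-f_y\|^p\Big),\qquad B_i=\sqrt{|C_i|}\Big(\frac{Y_i}{3\epsilon|C_i|}\Big)^{1/p}.$$
The standard inequality $\|a-b\|^p\le2^{p-2}\langle a-b,\|a\|^{p-2}a-\|b\|^{p-2}b\rangle$ gives
$$\sum_{x,y}M_{xy}\|f_x-f_y\|^p\le2^{p-1}\sum_x\|f_x\|^{p-2}\langle Df_x,f_x\rangle\le2^p\epsilon\sum_x\|f_x\|^p.$$
By Lemma 3, $\sum_iB_i^p\le k\cdot O(1)^p$.

Fix $C=C_i$. Put $z_x=\sqrt{|C|}(f_x-\mu_i)$, and let $h_x=z_x/\max\{1,\|z_x\|\}$ be its projection onto the unit ball. As for any projection onto a convex set, $\|h_x-h_y\|^2\le\langle z_x-z_y,h_x-h_y\rangle$. Therefore
$$\begin{aligned}\frac12\sum_{x,y\in C}M_{xy}\|h_x-h_y\|^2&\le\sum_{x,y\in C}M_{xy}\langle z_x-z_y,h_x\rangle\\&\le\sqrt{|C|}\Big(2\epsilon\sum_{x\in C}\|f_x\|+\sum_{x\in C,\,y\notin C}M_{xy}\|f_x-f_y\|\Big)\\&\le3\epsilon|C|B_i.\end{aligned}$$
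The second step uses the eigenvalue equation. The third is Hölder's inequality, with total weight at most $3\epsilon|C|$. By Lemma 1(b), the variance of $h$ on $C$ is at most $7\delta B_i$.

For every unit $\alpha$ we have $|\langle h_x,\alpha\rangle|\le|\langle z_x,\alpha\rangle|$. So Lemma 1(c) bounds the squared norm of the mean of $h$ by $5\delta$. Hence $e_i\le5\delta+7\delta B_i$. ∎

*Proof of Theorem 2(1).* By Lemma 1(d), $\widetilde C_i$ is a level set of $g_i$ at a height in $[0.8,0.9]$. So $|\widetilde C_i\triangle C_i|=O(\delta)|C_i|$.

Suppose $x\in C_i$ lies in $\widetilde C_j$, or is at least as close to $\mu_j$ as to $\mu_i$, for some $j\ne i$. By Lemma 1(d) again, $\|f_x-\mu_i\|=\Omega(|C_i|^{-1/2})$. There are $O(e_i)|C_i|$ such vertices. Thus $\mathrm{err}_i=O(\delta+e_i)$, and Lemma 9 gives the moment bound.

In particular, $\mathrm{err}_i=O(\min\{1,\delta k^{1/p}\})$. If $\delta k^\delta\le1$, then $k^{1/p}=k^\delta(k^\delta)^{3/p}=O(k^\delta)$, which finishes the proof. ∎

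### 6.2 A graph that scatters a cluster

Call $x\in C_k$ *stolen* if, for some $l<k$, it lies in $\widetilde C_l$ and is closer to $\mu_l$ than to $\mu_k$. Fix $c=10^{-6}$. The next two lemmas prove Theorem 2(2).

**Lemma 10.** *If $k^\delta\ge600/c$, there is a graph in which at least a $0.99\min\{1,c\delta k^\delta\}$ fraction of $C_k$ is stolen.*

*Proof.* Put
$$B=\min\{k^\delta,\delta^{-2}\},\qquad K=\lfloor(k-1)/2\rfloor,\qquad N=\lfloor1/(6\varphi)\rfloor,\qquad\xi=\epsilon/(2K).$$
Choose a rational $\eta$ between $\min\{1,c\delta B\}$ and $\min\{1,2c\delta B\}$. Then $\eta\ge600\delta$ and $\eta\ge\min\{1,c\delta k^\delta\}$.

**The graph.** The cluster $C_k$ consists of $2K$ *arms* of mass $\omega_l=\eta/(2K)$, and one further arm of mass $1-\eta$ if $\eta<1$. Arm $l$ is a path of classes $(l,1),\dots,(l,N)$, each of mass $\omega_l/N$, with weight $\omega_l/(3N)$ between consecutive classes. Any two classes $(l,1),(j,1)$, possibly equal, are joined with weight $\omega_l\omega_j/(3N)$.

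For $S\subseteq C_k$, apply the triangle inequality for $\Delta$ along the arms and through their first classes. This gives
$$2\pi(S)(1-\pi(S))=\sum_{a,b}\pi_a\pi_b\Delta(a,b)\le6N\,\frac{\partial(S,C_k\setminus S)}m.$$
So $C_k$ has inner conductance at least $1/(6N)\ge\varphi$.

The clusters $C_1,\dots,C_{2K}$ are cusps with $v_t=r^t/(2K)$ and $\ell$ maximal, so $r^\ell\ge k/15$. Group them into twins $l,l'$, and join twin cores with weight $\epsilon-\xi$. Join the tip of $C_l$ to $(l,N)$ with weight $\xi$. This fits within the mass of that class because $\epsilon N\le\eta/3$. If $k$ is even, add an isolated cluster, which we ignore. All outer conductances are at most $\epsilon$.

**The bottom eigenspace.** Let $\Omega_l$ be the union of $C_l$ and arm $l$. These sets are copies of one weighted path $\Omega$. For a function $\psi$ on $\Omega$, let $\alpha\otimes\psi$ equal $\alpha_l\psi$ on $\Omega_l$ and zero elsewhere.

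Suppose $\sum_l\alpha_l=0$, and $\alpha_{l'}=\pm\alpha_l$ for all twins with a common sign. Then $L(\alpha\otimes\psi)=\alpha\otimes L_\pm\psi$ for a self-adjoint operator $L_\pm$ on $\Omega$. By Perron–Frobenius, its lowest unit eigenvector $\psi_\pm$ is positive. Testing on the indicator of the cusp shows that its eigenvalue is at most $2\epsilon$.

These vectors account for $K+(K-1)$ dimensions of $\mathcal U$. The functions that agree on all $\Omega_l$ supply the other two, as testing on $\mathbf 1$ and $\mathbf 1_{C_k}$ shows. Let $\bar\psi_\pm$ be the mean of $\psi_\pm$ on the cusp. Projecting $\mathbf 1_{C_l}$ onto the three subspaces gives, for $x\in\Omega_l$,
$$g_l(x)=\tfrac12\bar\psi_-\psi_-(x)+\big(\tfrac12-\tfrac1{2K}\big)\bar\psi_+\psi_+(x)+\frac{1-g_k(x)}{2K}.\tag{6}$$

**The displacement.** Apply Lemma 5 to $\alpha\otimes\psi_-$, where $\alpha$ is $1$ at $l$, $-1$ at $l'$ and zero elsewhere. We get $\bar\psi_-\ge0.9$, and the value of $\psi_-$ at the tip is at least $0.9(k/15)^{\delta-O(\delta^{3/2})}\ge B/2$.

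On the arm, $L_-\psi_-\ge0$. The edges among the first classes act as a single edge of weight $\omega_l/(3N)$ to a vertex held at zero. By the minimum principle, $\psi_-$ dominates the harmonic interpolation between that vertex and the tip. Since $3\epsilon N^2\ge\delta/48$,
$$\psi_-(l,t)\ge\frac tN\cdot\frac{B/2}{1+\eta/(3\epsilon N^2)}\ge\frac tN\cdot\frac{B/2}{1+96cB}\ge\frac t{200cN}.$$
For $t\ge N/200$ this is at least 25, and these classes have total mass at least $0.995\eta$.

By Lemma 1(d), $g_k>2$ on mass at most $3\delta\le0.005\eta$. So by (6), on a part of $C_k$ of mass at least $0.99\eta$ we have $g_k\le2$ and $g_l\ge10$. Since $g_j(x)=m\langle f_x,\mu_j\rangle$ and $m\|\mu_j\|^2\le1$ for all $j$, these vertices are stolen. ∎

When $k^\delta<600/c$, it suffices to steal an $\Omega(\delta)$ fraction.

**Lemma 11.** *For every $k\ge2$ and $\varphi\le1/100$, there is a graph in which at least a $10^{-4}\delta$ fraction of $C_k$ is stolen.*

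*Proof.* Let $\eta=10^{-4}\epsilon/\varphi^2$. Let $C_k$ be a cusp with $v_t=\eta r^t$, where $\ell$ is least with $r^\ell\ge2$. The other clusters are single classes. Join the tip to $C_1$ with weight $\xi=\min\{\epsilon,\eta/2\}$, and leave the remaining clusters isolated.

The resistance between tip and core is $\sum_{t<\ell}1/(\varphi v_t)\ge1/(4\varphi^2\eta)$. Consider the function that is $0$ on the core, $1$ on the tip and on $C_1$, and harmonic in between. Its energy is at most $4\varphi^2\eta$, and its squared distance from the constants is at least $1/3$. So the second eigenvalue of this component is at most $12\varphi^2\eta$.

The energy of the corresponding eigenvector across the weight $\xi$ gives, for $x$ in the tip,
$$m\|f_x-\mu_1\|^2\le12\varphi^2\eta/\xi\le0.0024.$$
By Lemma 1(d), the whole tip is stolen. ∎
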